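# CONVERGENCE RATES FOR ℓ¹-REGULARIZATION WITH DENSE GAUSSIAN OPERATORS: TWO-SIDED BOUNDS AND AN OPTIMALITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ℓ¹-regularization with the discrepancy principle for operators whose $k$-th column is $k^{-a}Z_k$. Here $a>0$, and the $Z_k$ are independent copies of an arbitrary infinite-dimensional centered Gaussian vector in a separable Banach space. For almost every such operator we determine how the constants $\gamma_n$ in the known convergence rates depend on the parameter $\mu$, a question raised by Gerth. We also bound the error from above and below for every solution and all admissible data. These bounds match up to constant factors and a constant rescaling of the index. The method is order optimal among all methods, on all classes defined by tail bounds, if and only if a decay profile of the Gaussian vector satisfies a doubling condition. When the profile and a fixed solution decay exponentially, we compute the exact Hölder exponent. It is strictly smaller than the optimal exponent and strictly larger than any exponent given by a variational inequality for the ℓ¹-error. For Hilbert data spaces with power-type covariance eigenvalues and power-type tail bounds, ℓ¹-regularization beats every linear method by a power of the noise level.

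**Key words.** ℓ¹-regularization, convergence rates, order optimality, discrepancy principle, variational inequality, Gaussian random operators

**AMS subject classifications.** 65J20, 47A52, 60G15

## 1. Introduction and main theorem

Let $A$ be a bounded linear operator from $\ell^1$ into a real Banach space $Y$. An unknown $x^\dagger\in\ell^1$ is to be recovered from *admissible data*, that is, from $y^\delta\in Y$ with $\|y^\delta-Ax^\dagger\|\le\delta$, where $\delta>0$. In ℓ¹-regularization one takes a minimizer $x_\alpha^\delta$ of

$$\frac1p\|Ax-y^\delta\|^p+\alpha\|x\|_1,\qquad 1<p<\infty. \tag{1.1}$$

The operators in this paper are injective and satisfy $\|Ae_k\|\to0$, where $e_k$ are the unit sequences. They are therefore weak\*-to-weak continuous, and minimizers exist. Unless stated otherwise, $\alpha>0$ is chosen by the discrepancy principle

$$\tau_1\delta\le\|Ax_\alpha^\delta-y^\delta\|\le\tau_2\delta,\qquad 1<\tau_1\le\tau_2. \tag{1.2}$$

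The residual norm depends continuously on $\alpha$, so this is possible if $\|y^\delta\|\ge\tau_1\delta$. Otherwise we set $x_\alpha^\delta=0$.

For $S\subset\mathbb N$, the sequence $h_S$ agrees with $h$ on $S$ and vanishes elsewhere. We put $P_nh=h_{\{1,\dots,n\}}$ and $Q_n=I-P_n$. The known convergence rates are built from the following constants.

**DEFINITION 1.1.** *For finite $S\subset\mathbb N$ and $\mu>0$, let $\gamma_S(\mu)$ be the least $\gamma\ge0$ such that for every $\xi\in\{-1,0,1\}^S$ there is $\eta\in Y^*$ with*

$$(A^*\eta)_k=\xi_k\ \ (k\in S),\qquad |(A^*\eta)_k|\le\mu\ \ (k\notin S),\qquad \|\eta\|\le\gamma.$$

*For $S=\{1,\dots,n\}$ we write $\gamma_n(\mu)$.*

Flemming and Gerth [6] proved that $\gamma_n(\mu)$ is finite for every injective weak\*-to-weak continuous operator; see also [10]. For $0<\mu<1$ this gives

$$\|x_\alpha^\delta-x^\dagger\|_1\le C_\mu\inf_n\big(\|Q_nx^\dagger\|_1+\gamma_n(\mu)\delta\big). \tag{1.3}$$

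Rates of this type were first obtained in [2] under the condition $e_k\in\mathcal R(A^*)$, which permits $\mu=0$, and then in [7, 8]. Those proofs pass through a variational inequality

$$\vartheta\|x-x^\dagger\|_1\le\|x\|_1-\|x^\dagger\|_1+\varphi(\|Ax-Ax^\dagger\|)\qquad(x\in\ell^1) \tag{1.4}$$

with $\vartheta>0$ and a nondecreasing function $\varphi$. Gerth [9] derived (1.3) directly from (1.1). In [9, Remark 2.1] he suggested that, up to the behavior of $\gamma_n$ and $\mu$, the rate is optimal among all regularization methods. He posed the relation between $\mu$ and $\gamma_n$ as an open problem, and he expected the discrepancy principle to find the best combination by itself. He also experimented with a full random matrix, but kept it close to a diagonal one because no analytic rate was available for comparison.

Sharp rates and converse results in sequence norms were proved by Miller and Hohage [17] when $\|Ah\|$ is equivalent to a weighted $\ell^2$-norm of $h$; see [18] for related statistical results. This hypothesis implies $e_k\in\mathcal R(A^*)$, so that $\mu$ plays no role. The converse results of [5, 16] apply to general operators, but they concern Bregman distances, functional values and residuals rather than the ℓ¹-error.

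We answer the questions of [9] for a class of operators that are far from diagonal.

**ASSUMPTION 1.2.** *The space $Y$ is separable, and $Z$ is a centered Gaussian vector in $Y$ that is not concentrated on a finite-dimensional subspace. With $a>0$ and independent copies $Z_1,Z_2,\dots$ of $Z$,*

$$Ax=\sum_{k=1}^\infty x_k\,k^{-a}Z_k.$$

Such operators arise when a fixed forward map is composed with the synthesis operator of a Gaussian random dictionary. Finite random dictionaries were used for ill-posed problems in [12]. For $Y=\ell^2$, the assumption covers the matrices $(\sigma_i\,g_{ik}\,k^{-a})$ with independent standard normal $g_{ik}$ and any positive square-summable sequence $(\sigma_i)$.

The law of $Z$ enters our results through one function. Put $|\eta|_Z=(\mathbb E\langle\eta,Z\rangle^2)^{1/2}$ and

$$\omega(r)=\mathbb E\sup\{\langle\eta,Z\rangle:\ \|\eta\|\le1,\ |\eta|_Z\le r\}.$$

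For every real $m>0$ there is exactly one $r_m>0$ with $\omega(r_m)=r_m\sqrt m$. We define

$$\rho(m)=r_m\sqrt m,\qquad b=a+\tfrac12,\qquad \Gamma(m)=\frac{m^b}{\rho(m)},\qquad\Gamma(0)=0. \tag{1.5}$$

The *profile* $\rho$ is nonincreasing and tends to zero. If $Y$ is a Hilbert space and $\sigma_1^2\ge\sigma_2^2\ge\dots$ are the positive eigenvalues of the covariance of $Z$, then

$$\frac12\Big(\sum_{i>m+1}\sigma_i^2\Big)^{1/2}\le\rho(m)\le\frac1{1-\sqrt\lambda}\Big(\sum_{i>\lambda m}\sigma_i^2\Big)^{1/2}\qquad(0<\lambda<1). \tag{1.6}$$

These facts are verified in Section 2.2. We measure the size of a finite set $S$ by $\nu(S)$ and define rate functions $\Phi_\lambda$, $\lambda>0$, by

$$\nu(S)=\Big(\sum_{k\in S}k^{2a}\Big)^{1/(2b)},\qquad \Phi_\lambda(\delta)=\inf_{S\text{ finite}}\big(\|x^\dagger_{S^c}\|_1+\Gamma(\lambda\nu(S))\,\delta\big).$$

Comparison with an integral gives $\#S\le2\nu(S)$ and $n/2\le\nu(\{1,\dots,n\})\le n$.

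A *tail bound* is a nonincreasing null sequence $t=(t_n)_{n\ge0}$ with $t_0>0$. It defines the class

$$M_t=\{x\in\ell^1:\ \|Q_nx\|_1\le t_n\text{ for all }n\ge0\},$$

which encodes exactly the information on $x^\dagger$ used in (1.3). The worst-case error of a map $R:Y\to\ell^1$ is the supremum of $\|R(y^\delta)-x^\dagger\|_1$ over $x^\dagger\in M_t$ and admissible data. We denote it by $e_{\ell^1}(t,\delta)$ for ℓ¹-regularization. Its infimum over all maps $R$, which may depend on $A$, $t$ and $\delta$, is $e_{\rm opt}(t,\delta)$.

**THEOREM 1.3.** *Under Assumption 1.2 the following holds almost surely. The operator $A$ is injective, $\|Ae_k\|\to0$, and no $e_k$ lies in $\mathcal R(A^*)$. There are constants $c,C>0$, depending only on $a$, $\tau_1$, $\tau_2$, the law of $Z$ and the realization of $A$, with these properties.*

*(i) For every finite $S\neq\emptyset$ and every $0<\mu\le1$,*

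$$\mu\,\Gamma\big(c\,\nu(S)\mu^{-1/b}\big)\le\gamma_S(\mu)\le\mu\,\Gamma\big(C\,\nu(S)\mu^{-1/b}\big). \tag{1.7}$$

*(ii) For every $x^\dagger\in\ell^1$, every $\delta>0$ and all admissible data,*

$$c\,\Phi_c(\delta)\le\|x_\alpha^\delta-x^\dagger\|_1\le C\,\Phi_C(\delta). \tag{1.8}$$

*Moreover, there are admissible data for which the lower bound holds for all $\alpha>0$ simultaneously.*

*(iii) If the doubling condition*

$$\sup_{m>0}\rho(m)/\rho(2m)<\infty \tag{1.9}$$

*holds, then $e_{\ell^1}(t,\delta)\le C\,e_{\rm opt}(t,\delta)$ for all tail bounds $t$ and all $\delta>0$. If it fails, there is a tail bound $t$ with*

$$\limsup_{\delta\to0}\frac{e_{\ell^1}(t,\delta)}{e_{\rm opt}(t,\delta)}=\infty.$$

Under (1.9) both sides of (1.8) are of the order $\Phi_1(\delta)$, so the theorem gives the exact order of the error for every solution. The idea behind (iii) is that the noise level makes only a certain number of measurements usable. An optimal method needs about $n$ of them to recover $n$ coefficients, whereas ℓ¹-regularization needs a fixed multiple of that number. This costs only a constant in the error precisely when (1.9) holds.

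The probabilistic tools come from convex geometry and compressed sensing. Gordon's inequality [11] was applied to ℓ¹-minimization in [20, 21, 3], and the width computation in Section 2.4 adapts the one behind the phase transitions in [4, 21, 1]. The sum defining $\nu(S)$ is the weighted cardinality of [19]. Random sections of ellipsoids and weighted ℓ¹-balls, and tail sums as in (1.6), are studied in [13, 14]. Our estimate (2.10) is related to the quotient property of [22]. These works treat a prescribed finite number of measurements. Here there are infinitely many of decreasing strength. Our lower bounds come from applying Gordon's inequality a second time, to $A^*$, on parts of the dual unit ball selected by the profile.

Section 2 proves Theorem 1.3. Section 3 gives exact Hölder exponents for exponentially decaying profiles. Section 4 treats polynomial decay, linear methods, and dense perturbations of the diagonal operator of [9].

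## 2. Proof of the main theorem

The constants $c,C>0$ may change from line to line and may depend on the realization of $A$ and on fixed parameters. The symbol $\asymp$ denotes equality up to such constants.

### 2.1. Deterministic preliminaries

In this subsection $A$ is any injective operator with $\|Ae_k\|\to0$. The definition of $x_\alpha^\delta$ implies

$$\|Ax_\alpha^\delta-y^\delta\|\le\tau_2\delta,\qquad \|x_\alpha^\delta\|_1\le\|z\|_1\ \text{ whenever }\ \|Az-y^\delta\|\le\tau_1\delta. \tag{2.1}$$

The number $\gamma_S(\mu)$ is the least $\gamma\ge0$ with

$$\|h_S\|_1\le\mu\|h_{S^c}\|_1+\gamma\|Ah\|\qquad(h\in\ell^1). \tag{2.2}$$

Indeed, (2.2) follows from Definition 1.1 with $\xi=\operatorname{sgn}h_S$. Conversely, under (2.2) the functional $(Ah,h_{S^c})\mapsto\langle\xi,h_S\rangle$ is dominated by $(y,z)\mapsto\gamma\|y\|+\mu\|z\|_1$ on $Y\times\ell^1$. The first component of a Hahn–Banach extension is the required $\eta$. In particular, $\gamma_n(\mu)$ is nondecreasing in $n$.

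For $h=x_\alpha^\delta-x^\dagger$, (2.1) gives $\|Ah\|\le(\tau_2+1)\delta$ and $\|x^\dagger+h\|_1\le\|x^\dagger\|_1$. Splitting the norms as in [9], we obtain

$$\|h_{S^c}\|_1\le\|h_S\|_1+2\|x^\dagger_{S^c}\|_1. \tag{2.3}$$

Together with (2.2) for $\mu=1/2$, this yields

$$\|x_\alpha^\delta-x^\dagger\|_1\le6\|x^\dagger_{S^c}\|_1+4(\tau_2+1)\gamma_S(\tfrac12)\,\delta. \tag{2.4}$$

For lower bounds we use, for $0\le\vartheta<1$,

$$D_\vartheta(\delta)=\sup\big\{\|x^\dagger\|_1-\|x\|_1+\vartheta\|x-x^\dagger\|_1:\ \|A(x-x^\dagger)\|\le\delta\big\}.$$

By (2.1), all admissible data satisfy

$$\|x_\alpha^\delta-x^\dagger\|_1\ge\|x^\dagger\|_1-\|x_\alpha^\delta\|_1\ge D_0((\tau_1-1)\delta). \tag{2.5}$$

**LEMMA 2.1.** *Let $N$ be an equivalent norm on $\ell^1$, let $u\in\ell^1$ and $\delta>0$, and put $d=\inf\{N(z):\|A(z-u)\|\le\delta\}$. Then there is $\eta\in Y^*$ with $\langle\eta,Az\rangle\le N(z)$ for all $z$ and $\langle\eta,Au\rangle-\delta\|\eta\|\ge d$.*

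*Proof.* If $d=0$, take $\eta=0$. Otherwise separate the convex set $\{Az:N(z)<d\}$ from the ball with center $Au$ and radius $\delta$. This gives $\eta\ne0$ with $d\,N^*(A^*\eta)\le\langle\eta,Au\rangle-\delta\|\eta\|$, where $N^*$ is the dual norm. The inequality excludes $A^*\eta=0$, so we can normalize to $N^*(A^*\eta)=1$. ∎

Let $\kappa_n=\max\{\|h\|_1/\|Ah\|:h=P_nh\ne0\}$. Extending the functional $Ah\mapsto\langle\xi,h\rangle$ from the range of $AP_n$, we find for every $\xi\in\{-1,1\}^{\mathbb N}$ an $\eta$ with

$$P_nA^*\eta=P_n\xi,\qquad\|\eta\|\le\kappa_n. \tag{2.6}$$

Scale a maximizer $h$ in the definition of $\kappa_n$ so that $\|h\|_1=\min\{t_{n-1},\kappa_n\delta\}$. Then $\pm h\in M_t$, and $y^\delta=0$ is admissible for both. Hence

$$e_{\rm opt}(t,\delta)\ge\min\{t_{n-1},\kappa_n\delta\}\qquad(n\ge1). \tag{2.7}$$

**LEMMA 2.2.** *Let $0=d_0<d_1\le d_2\le\dots$. If $\gamma_n(\frac12)\le Cd_n$ and $\kappa_n\ge cd_n$ for all $n\ge1$, then, uniformly in $t$ and $\delta$,*

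$$e_{\ell^1}(t,\delta)\asymp e_{\rm opt}(t,\delta)\asymp\inf_{n\ge0}(t_n+d_n\delta).$$

*Proof.* By (2.4), $e_{\rm opt}\le e_{\ell^1}\le C\inf_n(t_n+d_n\delta)$. Let $n\ge1$ be the first index with $t_n\le d_n\delta$. Testing the infimum with $n$ and $n-1$ shows that it is at most $2\min\{d_n\delta,t_{n-1}\}$. Now use (2.7). ∎

### 2.2. The profile and three Gaussian estimates

The function $\omega$ is concave, nondecreasing and bounded by $\mathbb E\|Z\|$. Write $Z=\sum_ig_iy_i$ with $y_i\in Y$ and independent standard normal $g_i$, the series converging in mean [15, Chapter 3]. Since $|\eta|_Z^2=\sum_i\langle\eta,y_i\rangle^2$,

$$\omega(r)\le r\sqrt j+\mathbb E\Big\|\sum_{i>j}g_iy_i\Big\|\qquad(j\ge0). \tag{2.8}$$

Thus $\omega(r)\to0$ as $r\to0$. For every $j\in\mathbb N$, the seminorm $|\cdot|_Z$ is a norm on some $j$-dimensional subspace of $Y^*$. For small $r$ this gives $\omega(r)\ge r\,\mathbb E\|(g_1,\dots,g_j)\|_2\ge r\sqrt{j-1}$. So $\omega(r)/r\to\infty$ as $r\to0$, and by concavity $\omega(r)/r$ decreases strictly and continuously from $\infty$ to $0$.

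It follows that $r_m$ is well defined and decreases to zero, and that $\rho(m)=\omega(r_m)$ is nonincreasing and tends to zero. We shall use that

$$r_m\Gamma(m)=m^a,\qquad\Gamma(\lambda m)\ge\lambda^b\,\Gamma(m)\quad(\lambda\ge1).$$

If $Y$ is a Hilbert space, take the $y_i$ orthogonal with $\|y_i\|=\sigma_i$. The upper bound in (1.6) follows from (2.8) with $r=r_m$ and $j=\lfloor\lambda m\rfloor$. For the lower bound, let $j$ be the number of indices with $\sigma_i\ge r_m$. If $j\ge1$, restricting $\eta$ to the span of $y_1,\dots,y_j$ gives $r_m\sqrt m\ge r_m\sqrt{j-1}$. Hence $j\le m+1$ in any case. Restricting $\eta$ to the span of the other $y_i$ and using Jensen's inequality gives

$$\rho(m)\ge\mathbb E\Big\|\sum_{i>j}g_iy_i\Big\|\ge\sqrt{2/\pi}\,\Big(\sum_{i>j}\sigma_i^2\Big)^{1/2}.$$

This proves (1.6).

All moments of $\|Z\|$ are finite, so $\|Ae_k\|\to0$ almost surely by the Borel–Cantelli lemma. In particular $\mathcal R(A^*)\subset c_0$. Put $Wh=(k^{-a}h_k)_k$ and $|h|_W=\|Wh\|_2$. The Cauchy–Schwarz inequality gives $\|h_S\|_1\le\nu(S)^b|h|_W$. With a standard normal sequence $g$, define the widths of bounded sets $H\subset\ell^1$ and $E\subset Y^*$ by

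$$w(H)=\mathbb E\sup_{h\in H}\langle g,Wh\rangle,\qquad w(E)=\mathbb E\sup_{\eta\in E}\langle\eta,Z\rangle.$$

The next lemma states known inequalities in our notation. It also holds if $Z$ is finite-dimensional.

**LEMMA 2.3.** *Let $H\subset\ell^1$ and $E\subset Y^*$ be nonempty, bounded and nonrandom, with $|h|_W\le1$ on $H$ and $|\eta|_Z\le1$ on $E$. For $u>0$, each of the following holds with probability at least $1-e^{-u^2/2}$:*

*(a) $\sup_{h\in H}\sup_{\eta\in E}\langle\eta,Ah\rangle\le2w(H)+2w(E)+u$;*

*(b) $\inf_{h\in H}\sup_{\eta\in E}\langle\eta,Ah\rangle\ge w(E)-w(H)-u$, provided $|h|_W=1$ on $H$;*

*(c) $\inf_{\eta\in E}\sup_{h\in H}\langle\eta,Ah\rangle\ge w(H)-w(E)-u$, provided $|\eta|_Z=1$ on $E$.*

*Proof.* The Gaussian process $\langle\eta,Ah\rangle$ has covariance $\langle Wh,Wh'\rangle\,\mathbb E\langle\eta,Z\rangle\langle\eta',Z\rangle$. For finite $H$ and $E$ it therefore has the law of the bilinear form of a standard Gaussian matrix on two subsets of Euclidean unit balls. For the expectations, and with $u=0$, (a) is Chevet's inequality and (b), (c) are Gordon's inequality; see [11] and [15, Section 3.3]. All three quantities are 1-Lipschitz functions of the matrix, so Gaussian concentration gives the stated probabilities.

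Closed balls of $\ell^1$ and $Y^*$ are compact and metrizable in their weak\* topologies. Since $\|Ae_k\|\to0$, the form $\langle\eta,Ah\rangle$ is jointly continuous on their product. The general case follows by taking increasing finite subsets with weak\* dense unions. ∎

For $m>0$ define two norms, both nonincreasing in $m$:

$$J_m(h)=\max\{|h|_W,\ m^{-b}\|h\|_1\},\qquad K_m(\eta)=\max\{|\eta|_Z,\ r_m\|\eta\|\}.$$

Let $H_m$ and $E_m$ be their closed unit balls. The definition of $r_m$ says that $w(E_m)=\sqrt m$. Moreover,

$$\langle g,Wh\rangle\le m^{-a}\|h\|_1+|h|_W\Big(\sum_k\big(|g_k|-(k/m)^a\big)_+^2\Big)^{1/2}.$$

Hence $w(H_m)\le C_a\sqrt m$, where $C_a=1+\big(\int_0^\infty\mathbb E(|g_1|-u^a)_+^2\,du\big)^{1/2}<\infty$.

**LEMMA 2.4.** *Almost surely there is $L\ge1$ such that, for all real $m\ge1$, all $h\in\ell^1$ and all $\eta\in Y^*$,*

$$|h|_W\le m^{-b}\|h\|_1+\frac{2\|Ah\|}{\rho(Lm)}, \tag{2.9}$$

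$$K_m(\eta)\le r_m\|\eta\|+\frac1m\sum_{k\le Lm}k^a|(A^*\eta)_k|, \tag{2.10}$$

$$|\langle\eta,Ah\rangle|\le L\sqrt m\,J_m(h)K_m(\eta). \tag{2.11}$$

*Proof.* Fix an integer $L_0\ge4(C_a+1)^2$. Note that $\sqrt{2L_0/\pi}\ge C_a+2\ge3$. For an integer $m$ we apply Lemma 2.3 three times with $u=\sqrt m$.

First take $H=\{h\in H_m:|h|_W=1\}$ and $E=E_{L_0m}$. Part (b) gives $\|Ah\|/r_{L_0m}\ge\frac12\sqrt{L_0m}$ on $H$. Every $h$ with $|h|_W>m^{-b}\|h\|_1$ is a multiple of an element of $H$, so (2.9) holds with $L_0$ in place of $L$.

Next take $E=\{\eta\in E_m:|\eta|_Z=1\}$. If it is empty, (2.10) is trivial. Otherwise let $H$ consist of all $h$ supported in $\{1,\dots,L_0m\}$ with $|h_k|\le k^a/\sqrt{L_0m}$. Then $w(H)=\sqrt{2L_0m/\pi}\ge3\sqrt m$, and part (c) gives $\sum_{k\le L_0m}k^a|(A^*\eta)_k|\ge m$ on $E$. Homogeneity yields (2.10) with $L_0$.

Finally, part (a) for $H_m$ and $E_m$ gives (2.11) with the constant $2C_a+3$.

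The failure probabilities are summable in $m$. Almost surely, the three estimates thus hold for all integers from some $m_0\ge1$ on. For real $m\ge1$ apply them at $\lceil m_0m\rceil\in[m,2m_0m]$, use monotonicity, and enlarge the constant. ∎

Letting $m\to\infty$ in (2.9) for $h$ with $Ah=0$ shows that $A$ is injective.

### 2.3. Proof of parts (i) and (ii)

The following lemma shows that $A^*\eta$ can be large on a large set only if $\eta$ is large. It holds for all sets and all signs at once.

**LEMMA 2.5.** *Let $S\ne\emptyset$ be finite, let $\nu=\nu(S)$, and suppose that $|(A^*\eta)_k|\ge\frac12$ for $k\in S$. Then*

$$\nu^b\le2L\sqrt M\,K_M(\eta)\qquad\text{for all }M\ge\nu. \tag{2.12}$$

*If in addition $|(A^*\eta)_k|\le1$ for all $k\le\nu$, then $\|\eta\|\ge\Gamma(c\nu)$, with $c$ independent of $S$ and $\eta$.*

*Proof.* Note that $\nu\ge1$. Let $h$ be supported in $S$ with $h_k=\nu^{-2b}k^{2a}\operatorname{sgn}(A^*\eta)_k$. Then $\|h\|_1=1$, $|h|_W=\nu^{-b}$ and $\langle\eta,Ah\rangle\ge\frac12$. For $M\ge\nu$ we have $J_M(h)=\nu^{-b}$, so (2.11) gives (2.12).

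Now let $0<\varepsilon\le1/L$ and $m=\varepsilon\nu$, and suppose that $\|\eta\|\le\Gamma(m)$. If $m\ge1$, then (2.10) and $Lm\le\nu$ give

$$K_\nu(\eta)\le K_m(\eta)\le(1+L^{1+a})m^a.$$

If $m<1$, then $K_\nu(\eta)\le K_1(\eta)\le C\|\eta\|\le Cm^b/\rho(1)\le Cm^a$. In both cases (2.12) with $M=\nu$ yields $\nu^a\le C\varepsilon^a\nu^a$, where $C$ does not depend on $\varepsilon$. This is false for small $\varepsilon$. ∎

*Proof of (i).* Write $\nu=\nu(S)$. By (2.9) with $m=\nu(2/\mu)^{1/b}$,

$$\|h_S\|_1\le\nu^b|h|_W\le\frac\mu2\|h\|_1+\frac{2\nu^b}{\rho(Lm)}\|Ah\|.$$

As $\mu\le1$, this implies (2.2) with $\gamma=4\nu^b/\rho(Lm)\le2\mu\Gamma(Lm)\le\mu\Gamma(2^{1/b}Lm)$. The upper bound follows.

For the lower bound, let $\eta$ satisfy $(A^*\eta)_k=1$ on $S$ and $|(A^*\eta)_k|\le\mu$ elsewhere. Let $\varepsilon\in(0,1)$ be a small constant and put $m=\varepsilon\nu\mu^{-1/b}$. Suppose first that $\mu\le\varepsilon^{2b}$, so that $m\ge\nu/\varepsilon$. We combine (2.12) for $M=m$ with (2.10) and with $\sum_{k\in S}k^a\le\sqrt{2\nu}\,\nu^b$. This gives

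$$\frac{\nu^b}{2L}\le\rho(m)\|\eta\|+L^{1+a}\mu m^b+\sqrt{2\nu/m}\;\nu^b\le\rho(m)\|\eta\|+\big(L^{1+a}\varepsilon^b+\sqrt{2\varepsilon}\big)\nu^b.$$

Fix $\varepsilon$ so that the last bracket is at most $1/(4L)$. Then

$$\|\eta\|\ge\frac{\nu^b}{4L\rho(m)}=\frac{\mu\Gamma(m)}{4L\varepsilon^b}\ge\mu\Gamma(m).$$

If instead $\mu>\varepsilon^{2b}$, Lemma 2.5 gives $\|\eta\|\ge\Gamma(c\nu)\ge\mu\Gamma(c\varepsilon^2\nu\mu^{-1/b})$. This proves (1.7). ∎

Since $\rho$ tends to zero, (1.7) shows that $\gamma_{\{k\}}(\mu)\to\infty$ as $\mu\to0$. Hence $e_k\notin\mathcal R(A^*)$.

*Proof of (ii).* The upper bound follows from (2.4) and (i). For the lower bound apply Lemma 2.1 with $N=\|\cdot\|_1$ and $u=x^\dagger$. It provides $\eta$ with $\|A^*\eta\|_\infty\le1$ and

$$D_0(\delta)\ge\|x^\dagger\|_1-\langle A^*\eta,x^\dagger\rangle+\delta\|\eta\|.$$

The set $S=\{k:|(A^*\eta)_k|\ge\frac12\}$ is finite because $A^*\eta\in c_0$. By Lemma 2.5, or trivially if $S=\emptyset$,

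$$D_0(\delta)\ge\tfrac12\|x^\dagger_{S^c}\|_1+\Gamma(c\nu(S))\,\delta\ge\tfrac12\Phi_c(\delta).$$

Now (2.5) and $\Phi_c((\tau_1-1)\delta)\ge\min\{1,\tau_1-1\}\Phi_c(\delta)$ give (1.8).

For the last assertion choose $z$ with $\|A(z-x^\dagger)\|\le\delta$ and $\|x^\dagger\|_1-\|z\|_1\ge\frac12D_0(\delta)$, and take $y^\delta=Az$. For every $\alpha>0$, each minimizer of (1.1) has norm at most $\|z\|_1$. Its error is therefore at least $\frac14\Phi_c(\delta)$. ∎

### 2.4. Sharp constants in the index

The unspecified constants inside $\Gamma$ do not suffice for (iii). We now determine them for a fixed sign pattern. For $\mu,\zeta>0$ put

$$f_\mu(\zeta)=1+\frac{\zeta^2}{2a+1}+\int_1^\infty\mathbb E\big(|g_1|-\zeta\mu u^a\big)_+^2\,du,\qquad\Lambda(\mu)=\min_{\zeta>0}f_\mu(\zeta). \tag{2.13}$$

The function $f_\mu$ is strictly convex and continuously differentiable, and it tends to infinity at $0$ and at $\infty$. It thus has a unique minimizer $\zeta_\mu$. We have $\Lambda(\mu)>1$, and $\Lambda$ is strictly decreasing because $f_\mu(\zeta)$ is strictly decreasing in $\mu$. Set $\Lambda(\infty)=1$.

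Fix a nonrandom $\xi\in\{-1,1\}^{\mathbb N}$ and let

$$F_{n,\mu}(h)=\langle P_n\xi,h\rangle+\mu\|Q_nh\|_1,$$

with the convention $\infty\cdot0=0$.

**LEMMA 2.6.** *For each fixed choice of parameters below, there are almost surely $c,C,\varepsilon>0$ such that the respective statement holds for all large $n$.*

*(a) If $\lambda>\Lambda(1)$, then $\|P_nh\|_1\le C\max\{F_{n,1}(h),\ \Gamma(\lambda n)\|Ah\|\}$ for all $h$.*

*(b) If $\lambda>1$, then $\|h\|_1\le2n^b\|Q_nh\|_1+C\,\Gamma(\lambda n)\|Ah\|$ for all $h$.*

*(c) If $0<\mu\le\infty$ and $0<\lambda<\Lambda(\mu)$, then every $\eta$ with $\|P_n(A^*\eta-\xi)\|_\infty\le\varepsilon$ and $\|Q_nA^*\eta\|_\infty\le\mu$ satisfies $\|\eta\|\ge c\,\Gamma(\lambda n)$.*

*Proof.* We begin with the widths. For $\mu<\infty$ and $\zeta>0$ define

$$v_k=g_k-\zeta\xi_k(k/n)^a\ \ (k\le n),\qquad v_k=\operatorname{sgn}(g_k)\big(|g_k|-\zeta\mu(k/n)^a\big)_+\ \ (k>n).$$

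Almost surely $v$ has finite support. Writing $g=v+(g-v)$, we get

$$\langle g,Wh\rangle\le\|v\|_2\,|h|_W+\zeta n^{-a}F_{n,\mu}(h), \tag{2.14}$$

with equality for $h=W^{-1}v$. Both $\|v\|_2^2$ and $n^{-a}F_{n,\mu}(W^{-1}v)$ are sums of independent variables with total variance $O(n)$. Their means, divided by $n$, are Riemann sums. Hence, in mean square,

$$\frac1n\|v\|_2^2\to f_\mu(\zeta),\qquad\frac{F_{n,\mu}(W^{-1}v)}{n^{1+a}}\to-\frac12f_\mu'(\zeta). \tag{2.15}$$

For (a) let $H=\{h:|h|_W=1,\ F_{n,1}(h)\le\varepsilon n^b\}$, which is bounded in $\ell^1$. By (2.14) and (2.15) with $\zeta=\zeta_1$,

$$w(H)\le\big(\sqrt{\Lambda(1)}+\zeta_1\varepsilon+o(1)\big)\sqrt n.$$

For small nonrandom $\varepsilon,\Delta>0$ and large $n$, this is at most $(\sqrt\lambda-2\Delta)\sqrt n$. Apply Lemma 2.3(b) with $E=E_{\lambda n}$ and $u=\Delta\sqrt n$. By the Borel–Cantelli lemma, almost surely for all large $n$,

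$$\|Ah\|\ge\Delta\sqrt n\,r_{\lambda n}=\Delta\lambda^{-1/2}\rho(\lambda n)\qquad(h\in H).$$

Thus every $h$ satisfies $n^b|h|_W\le\varepsilon^{-1}F_{n,1}(h)$ or $n^b|h|_W\le C\Gamma(\lambda n)\|Ah\|$. Since $\|P_nh\|_1\le n^b|h|_W$, this proves (a).

For (b) use the same argument with $H=\{h:|h|_W=1,\ \|Q_nh\|_1\le1\}$, whose width is at most $\sqrt n+\mathbb E\sup_kk^{-a}|g_k|=\sqrt n+O(1)$. It gives $|h|_W\le\|Q_nh\|_1+C\|Ah\|/\rho(\lambda n)$, and (b) follows.

For (c) let $H=\{h:|h|_W\le1,\ F_{n,\mu}(h)\le0\}$. We claim that

$$\liminf_{n\to\infty}w(H)/\sqrt n\ge\sqrt{\Lambda(\mu)}. \tag{2.16}$$

For $\mu=\infty$ this holds because $WH$ contains a Euclidean unit ball of dimension $n-1$. For $\mu<\infty$ take $\zeta>\zeta_\mu$, so that $f_\mu'(\zeta)>0$. By (2.15), $W^{-1}v/\|v\|_2$ lies in $H$ with probability tending to one. Since also $0\in H$, the equality case of (2.14) shows that the lower limit is at least

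$$\frac{f_\mu(\zeta)-\frac12\zeta f_\mu'(\zeta)}{\sqrt{f_\mu(\zeta)}}.$$

Letting $\zeta\downarrow\zeta_\mu$ proves (2.16).

Put $3\Delta=\sqrt{\Lambda(\mu)}-\sqrt\lambda$. Apply Lemma 2.3(c) with $u=\Delta\sqrt n$ and $E=\{\eta\in E_{\lambda n}:|\eta|_Z=1\}$, if this set is nonempty. By homogeneity, almost surely for all large $n$ and all $\eta$,

$$K_{\lambda n}(\eta)\le r_{\lambda n}\|\eta\|+\frac1{\Delta\sqrt n}\sup_{h\in H}\langle\eta,Ah\rangle.$$

For $\eta$ as in (c) and $h\in H$ we have $\langle\eta,Ah\rangle\le F_{n,\mu}(h)+\varepsilon\|P_nh\|_1\le\varepsilon n^b$. If $\varepsilon\le\frac12$, we may use (2.12) with $S=\{1,\dots,n\}$ and $M=\max\{1,\lambda\}n$. We obtain

$$n^b\le C\big(\rho(\lambda n)\|\eta\|+\varepsilon n^b\big),$$

with $C$ independent of $\varepsilon$. Choosing $\varepsilon\le1/(2C)$ proves (c). ∎

**COROLLARY 2.7.** *Fix $\xi$, and fix $\lambda>0$ and $0\le\vartheta<1$ in the ranges indicated below. Almost surely, for all large $n$, all $\delta>0$, all tail bounds $t$, all $x^\dagger$ with $\xi_kx_k^\dagger\ge0$ for every $k$, and all admissible data,*

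$$\|x_\alpha^\delta-x^\dagger\|_1\le C\big(\|Q_nx^\dagger\|_1+\Gamma(\lambda n)\delta\big)\quad\text{if }\lambda>\Lambda(1), \tag{2.17}$$

$$D_\vartheta(\delta)\ge c\min\{|x_1^\dagger|,\dots,|x_n^\dagger|,\ \Gamma(\lambda n)\delta\}\quad\text{if }\lambda<\Lambda(1-\vartheta), \tag{2.18}$$

$$e_{\rm opt}(t,\delta)\le4n^bt_n+C\,\Gamma(\lambda n)\delta\quad\text{if }\lambda>1, \tag{2.19}$$

$$e_{\rm opt}(t,\delta)\ge c\min\{t_{n-1},\ \Gamma(\lambda n)\delta\}\quad\text{if }\lambda<1. \tag{2.20}$$

*Proof.* For $h=x_\alpha^\delta-x^\dagger$ we have

$$\|x^\dagger\|_1\ge\|x^\dagger+h\|_1\ge\|P_nx^\dagger\|_1+F_{n,1}(h)-\|Q_nx^\dagger\|_1.$$

So $F_{n,1}(h)\le2\|Q_nx^\dagger\|_1$, and (2.17) follows from Lemma 2.6(a) and (2.3).

For (2.18) put $\mu=1-\vartheta$, $u=P_nx^\dagger$ and $N(z)=\|P_nz\|_1+\mu\|Q_nz\|_1$. If $\|A(z-u)\|\le\delta$, then testing with $x=z+Q_nx^\dagger$ shows that $D_\vartheta(\delta)\ge\|u\|_1-N(z)$. Lemma 2.1 therefore gives $\eta$ with $\|P_nA^*\eta\|_\infty\le1$, $\|Q_nA^*\eta\|_\infty\le\mu$ and

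$$D_\vartheta(\delta)\ge\sum_{k\le n}|x_k^\dagger|\big(1-\xi_k(A^*\eta)_k\big)+\delta\|\eta\|.$$

All the brackets are nonnegative. Either one of them exceeds $\varepsilon$, or Lemma 2.6(c) applies to $\eta$. This proves (2.18).

For (2.19), let the method return any element of $M_t$ for which the data are admissible. Its error $h$ satisfies $\|Ah\|\le2\delta$ and $\|Q_nh\|_1\le2t_n$, and Lemma 2.6(b) applies. Finally, (2.6) and Lemma 2.6(c) with $\mu=\infty$ give $\kappa_n\ge c\Gamma(\lambda n)$ for $\lambda<1$. So (2.20) follows from (2.7). ∎

### 2.5. Proof of part (iii)

Part (i) gives $\gamma_n(\frac12)\le\Gamma(Cn)$. By (2.6) and Lemma 2.5 with $S=\{1,\dots,n\}$, we have $\kappa_n\ge\Gamma(cn)$. If (1.9) holds, both bounds are of the order $\Gamma(n)$, and Lemma 2.2 proves the first assertion.

Suppose that (1.9) fails, and fix $1<\lambda_1<\lambda_2<\Lambda(1)$. The quotients $\rho(\lambda_1n)/\rho(\lambda_2n)$, $n\in\mathbb N$, are unbounded. Otherwise monotonicity would bound $\rho(m)/\rho(\lambda m)$ for any fixed $\lambda\in(1,\lambda_2/\lambda_1)$, and iteration would give (1.9). We can thus choose $n_1<n_2<\dots$ with

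$$\Gamma(\lambda_2n_j)/\Gamma(\lambda_1n_j)\to\infty.$$

We take $n_1$ so large that (2.18) holds from $n_1$ on for $\lambda_2$, $\vartheta=0$ and $\xi=(1,1,\dots)$, and (2.19) holds for $\lambda_1$.

Put $n_0=0$ and $T_1=1$. Given $T_j$, choose $0<\delta_j\le1/j$ with $\Gamma(\lambda_2n_j)\delta_j\le T_j/n_j$, and put $T_{j+1}=\min\{T_j,\delta_j\}$. Define a tail bound by $t_k=T_j$ for $n_{j-1}\le k<n_j$. The vector $x^\dagger=(T_j/n_j)P_{n_j}\xi$ belongs to $M_t$, so (2.5) and (2.18) give

$$e_{\ell^1}(t,\delta_j)\ge c\,\Gamma(\lambda_2n_j)\delta_j.$$

On the other hand, $t_{n_j}\le\delta_j$ and $n_j^b\le C\Gamma(\lambda_1n_j)$. So (2.19) gives $e_{\rm opt}(t,\delta_j)\le C\Gamma(\lambda_1n_j)\delta_j$. The quotient of the two errors tends to infinity, which completes the proof of Theorem 1.3. ∎

## 3. Case study: exponential decay

It was observed in [9, Remark 3.1] that a severely ill-posed diagonal operator and a very smooth solution together produce a Hölder rate. For dense Gaussian operators the exponent can be computed exactly. Let $\beta,q>0$ and assume that

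$$\rho(m)=\exp\big(-(\beta+o(1))m^q\big). \tag{3.1}$$

By (1.6), this holds in a Hilbert space if $\sigma_i=\exp(-(\beta+o(1))i^q)$.

**THEOREM 3.1.** *Let Assumption 1.2 and (3.1) hold. Let $x^\dagger$ be nonrandom, without zero entries, and such that $|x_k^\dagger|=\exp(-(s+o(1))k^q)$ for some $s>0$. Put $t_n=\|Q_nx^\dagger\|_1$ and*

$$\Theta(\lambda)=\frac{s}{s+\beta\lambda^q},$$

*and fix $\mu,\vartheta\in(0,1)$. With $\Lambda$ from (2.13), the following holds almost surely as $\delta\to0$.*

*(a) Uniformly over the admissible data, $\|x_\alpha^\delta-x^\dagger\|_1=\delta^{\Theta(\Lambda(1))+o(1)}$.*

*(b) $e_{\rm opt}(t,\delta)=\delta^{\Theta(1)+o(1)}$.*

*(c) Every nondecreasing $\varphi$ satisfying (1.4) obeys $\varphi(\delta)\ge\delta^{\Theta(\Lambda(1-\vartheta))+o(1)}$.*

*(d) The right-hand side of (1.3) is at least $\delta^{\Theta(\Lambda(\mu))+o(1)}$.*

*Proof.* Take $\xi=\operatorname{sgn}x^\dagger$. For $\lambda>0$ let

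$$n=\Big\lceil\Big(\frac{\log(1/\delta)}{s+\beta\lambda^q}\Big)^{1/q}\Big\rceil.$$

Then $n^b=\delta^{o(1)}$, and each of $t_{n-1}$, $t_n$, $\min_{k\le n}|x_k^\dagger|$ and $\Gamma(\lambda n)\delta$ equals $\delta^{\Theta(\lambda)+o(1)}$. Below, $\lambda$ runs through the rational numbers, so only countably many null sets are excluded.

For (a), use (2.17) with $\lambda\downarrow\Lambda(1)$, and use (2.5) and (2.18) for $D_0$ with $\lambda\uparrow\Lambda(1)$. For (b), use (2.19) and (2.20) with $\lambda\to1$. Inequality (1.4) implies $\varphi(\delta)\ge D_\vartheta(\delta)$, so (c) follows from (2.18) with $\lambda\uparrow\Lambda(1-\vartheta)$. Finally, by monotonicity the infimum in (1.3) is at least $\min\{t_n,\gamma_n(\mu)\delta\}$. Lemma 2.6(c) gives $\gamma_n(\mu)\ge c\Gamma(\lambda n)$ for $\lambda<\Lambda(\mu)$, which proves (d). ∎

**REMARK 3.2.** For $0<\mu<1$ we have

$$\Theta(\Lambda(\mu))<\Theta(\Lambda(1))<\Theta(1).$$

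Inequality (1.4) remains true when $\vartheta$ is decreased, so it is enough to apply (c) for rational $\vartheta$. Almost surely, then, the discrepancy principle converges faster, by a power of $\delta$, than the rate $\varphi$ of any inequality (1.4). By (d) it also beats (1.3) for each fixed $\mu<1$. In this sense it selects the limit $\mu\to1$ by itself, in line with the expectation in [9]. It nevertheless misses the optimal exponent.

For $a=1$ and $\mu=1$ the integral in (2.13) equals $\mathbb E(|g_1|-\zeta)_+^3/(3\zeta)$, which gives $\Lambda(1)\approx1.33$. With $q=1$ and $s=\beta$, the exponent of ℓ¹-regularization is then about $0.43$, while the optimal one is $0.5$.

## 4. Case study: polynomial decay

Let Assumption 1.2 hold with a Hilbert space $Y$ and $\sigma_i\asymp i^{-\beta}$, $\beta>\frac12$. By (1.6), $\rho(m)\asymp m^{1/2-\beta}$ and $\Gamma(m)\asymp m^{a+\beta}$ for $m\ge1$. Almost surely, the relation between $\mu$ and $\gamma_n$ is therefore

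$$\gamma_n(\mu)\asymp n^{a+\beta}\,\mu^{-\frac{2\beta-1}{2a+1}}\qquad(n\ge1,\ 0<\mu\le1), \tag{4.1}$$

and for all solutions and admissible data

$$\|x_\alpha^\delta-x^\dagger\|_1\asymp\inf_S\big(\|x^\dagger_{S^c}\|_1+\nu(S)^{a+\beta}\delta\big). \tag{4.2}$$

Setting $\delta=m^{-(s+a+\beta)}$ in (4.2) gives a converse result. For $s>0$, the error is $O(\delta^{s/(s+a+\beta)})$ if and only if $\inf_{\nu(S)\le m}\|x^\dagger_{S^c}\|_1=O(m^{-s})$.

For a diagonal operator, truncated inversion already attains the rate (1.3) with $\mu=0$, and it is a linear method. For dense operators, linear methods fall behind.

**PROPOSITION 4.1.** *In the setting of this section let $t_n=(n+1)^{-s}$, $s>0$. Almost surely, for $0<\delta\le1$,*

$$e_{\ell^1}(t,\delta)\asymp e_{\rm opt}(t,\delta)\asymp\delta^{\frac s{s+a+\beta}},$$

*whereas every linear map $R:Y\to\ell^1$ has worst-case error on $M_t$ at least*

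$$c\,\delta^{\frac s{s+a+\beta+d}},\qquad d=\frac{2\beta-1}{4a+4s+2}>0.$$

*Proof.* The first statement follows from Lemma 2.2 as in Section 2.5. Let $\varepsilon>0$ be the worst-case error of $R$. We may assume that $\varepsilon$ is below a small constant. The choice $x^\dagger=0$ shows that $\|R\|\le\varepsilon/\delta$. The choice $x^\dagger=k^{-s}e_k$ with exact data shows that $\|RAe_k-e_k\|_1\le\varepsilon k^s$.

Put $n=\lfloor(2\varepsilon)^{-1/s}\rfloor$ and $\eta_j=R^*e_j$ for $j\le n$. Then

$$\langle\eta_j,Ae_j\rangle\ge\tfrac12,\qquad\sum_{j\le n}|(A^*\eta_j)_k|\le1+(k/n)^s,\qquad\sum_{j\le n}\|\eta_j\|\le\sqrt n\,\frac\varepsilon\delta.$$

The last estimate holds because $\sum_j\|\eta_j\|^2$ is the average of $\|\sum_j\pm\eta_j\|^2\le\|R\|^2$ over all signs.

For $m\ge n\ge j$ we have $J_m(e_j)=j^{-a}$, so (2.11) gives $j^a\le2L\sqrt m\,K_m(\eta_j)$. Summing over $j$ and using (2.10), we obtain

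$$n^{1+a}\le C\rho(m)\sqrt n\,\frac\varepsilon\delta+C\,m^{b+s}n^{-s}.$$

Take $m=c_0\,n^{1+1/(2b+2s)}$, with $c_0$ so small that the last term is at most $n^{1+a}/2$. For small $\varepsilon$ we indeed have $m\ge n$. It follows that

$$\delta\le C\varepsilon\rho(m)n^{-b}\le Cn^{-(s+a+\beta+d)}.$$

Since $\varepsilon\asymp n^{-s}$, this is the claim. ∎

We finally return to the second experiment in [9, Section 4]. There a full random matrix, with rows scaled by $i^{-\beta}$, was added to $D=\operatorname{diag}(i^{-\beta})$. The experiment used a fixed dimension and uniformly distributed entries. We consider the infinite-dimensional Gaussian analogue

$$B=D(I+\chi G):\ell^1\to\ell^2,\qquad G=(g_{ik}k^{-a})_{i,k\ge1},$$

with $\beta>\frac12$, $a>0$ and an arbitrary amplitude $\chi>0$.

**PROPOSITION 4.2.** *Almost surely $B$ is injective and $\|Be_k\|\to0$. For this operator, uniformly in the tail bound $t$ and in $\delta>0$,*

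$$e_{\ell^1}(t,\delta)\asymp e_{\rm opt}(t,\delta)\asymp\inf_{n\ge0}\big(t_n+n^{\beta+\min\{a,1/2\}}\delta\big).$$

*Proof.* The operator $DG$ satisfies Assumption 1.2, so $\|Be_k\|\to0$. We verify the hypotheses of Lemma 2.2 for $B$ with $d_n=n^{\beta+\min\{a,1/2\}}$. By monotonicity it suffices to consider large $n$.

Lemma 2.3 applies to $P_jG$, with a standard Gaussian vector in $\mathbb R^j$ in place of $Z$. Take $E=j^{-1/2}[-1,1]^j$, whose width is $\sqrt{2j/\pi}$. We use part (b) with $j=L_0m$ and $H=\{h\in H_m:|h|_W=1\}$, and part (a) with $j=m$ and $H=H_m$, both with $u=\sqrt m$. As in Lemma 2.4, almost surely for all large integers $m$ and all $h$,

$$|h|_W\le m^{-b}\|h\|_1+m^{-1}\|P_{L_0m}Gh\|_1,\qquad\|P_mGh\|_1\le Cm\,J_m(h). \tag{4.3}$$

The Cauchy–Schwarz inequality gives $\|P_j(h+\chi Gh)\|_1\le j^{\beta+1/2}\|Bh\|$. With $b'=\min\{b,1\}$, the first estimate in (4.3) therefore implies

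$$|h|_W\le C\big(m^{-b'}\|h\|_1+m^{\beta-1/2}\|Bh\|\big). \tag{4.4}$$

If $b\le1$, we use $\|P_nh\|_1\le n^b|h|_W$. If $b>1$, we use the second estimate in (4.3) to get

$$\|P_nh\|_1\le n^{\beta+1/2}\|Bh\|+Cn|h|_W+Cn^{1-b}\|h\|_1.$$

In either case insert (4.4), with $m$ a sufficiently large fixed multiple of $n$. For all large $n$ this gives

$$\|P_nh\|_1\le\tfrac13\|h\|_1+Cd_n\|Bh\|.$$

Hence $B$ is injective, and $\gamma_n(\frac12)\le Cd_n$ by (2.2).

For the lower bound consider the polytope of all $h$ supported in $\{2n+1,\dots,4n\}$ with $P_nBh=0$ and $\|h\|_\infty\le1$. A vertex $h$ has at least $n$ entries of modulus one. Thus $\|h\|_1\ge n$, $\|h\|_2\le\sqrt{2n}$ and $|h|_W\le n^{-a}\sqrt{2n}$.

Apply Lemma 2.3(a) with the Gaussian vector $n^\beta Q_nDg$, the unit ball of $\ell^2$ as $E$, the set $H=\{z=P_{4n}z:|z|_W\le1\}$, and $u=\sqrt n$. Both widths are $O(\sqrt n)$. So almost surely, for large $n$, we have $\|Q_nDGz\|\le Cn^{1/2-\beta}|z|_W$ for all $z=P_{4n}z$. Consequently

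$$\|Bh\|=\|Q_nBh\|\le C\big(n^{1/2-\beta}+n^{1-\beta-a}\big),$$

and $\kappa_{4n}\ge n/\|Bh\|\ge c\,d_n$. ∎

For $t_n\asymp(n+1)^{-s}$ the resulting exponent is

$$\frac{s}{s+\beta+\min\{a,\frac12\}}.$$

If $a\ge\frac12$, this is the diagonal exponent of [9, (3.2)], where $s=\eta-1$ in the notation of that paper. The diagonal rate thus survives a dense perturbation of any amplitude and remains optimal. If $a<\frac12$, the perturbation determines the rate and improves it.

## 5. Conclusion

For the Gaussian operators of Assumption 1.2, a single profile $\rho$ describes the dependence of $\gamma_n$ on $\mu$ and bounds the error of ℓ¹-regularization from both sides for every solution. The same profile decides the optimality question raised in [9]. Under the doubling condition, ℓ¹-regularization with the discrepancy principle is order optimal on every tail class, and without it optimality fails on some class. In the exponential setting of Section 3, the true exponent lies strictly between those obtainable from variational inequalities and the optimal one. The proofs use the Gaussian distribution and the independence of the columns, and we make no corresponding claim for arbitrary deterministic operators.

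## REFERENCES

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference, 3 (2014), pp. 224–294.

[2] M. Burger, J. Flemming, and B. Hofmann, *Convergence rates in ℓ¹-regularization if the sparsity assumption fails*, Inverse Problems, 29 (2013), Art. Id. 025013.

[3] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, *The convex geometry of linear inverse problems*, Found. Comput. Math., 12 (2012), pp. 805–849.

[4] D. L. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, J. Amer. Math. Soc., 22 (2009), pp. 1–53.

[5] J. Flemming, *A converse result for Banach space convergence rates in Tikhonov-type convex regularization of ill-posed linear equations*, arXiv:1712.01499.

[6] J. Flemming and D. Gerth, *Injectivity and weak\*-to-weak continuity suffice for convergence rates in ℓ¹-regularization*, J. Inverse Ill-Posed Probl., 26 (2018), pp. 85–94.

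[7] J. Flemming and M. Hegland, *Convergence rates in ℓ¹-regularization when the basis is not smooth enough*, Appl. Anal., 94 (2015), pp. 464–476.

[8] J. Flemming, B. Hofmann, and I. Veselić, *A unified approach to convergence rates for ℓ¹-regularization and lacking sparsity*, J. Inverse Ill-Posed Probl., 24 (2016), pp. 139–148.

[9] D. Gerth, *Convergence rates for ℓ¹-regularization without the help of a variational inequality*, Electron. Trans. Numer. Anal., 46 (2017), pp. 233–244.

[10] D. Gerth and B. Hofmann, *On ℓ¹-regularization under continuity of the forward operator in weaker topologies*, arXiv:1711.08642.

[11] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math., 50 (1985), pp. 265–289.

[12] P. Gupta and M. Pensky, *Solution of linear ill-posed problems using random dictionaries*, arXiv:1605.07913.

[13] A. Hinrichs, D. Krieg, E. Novak, J. Prochno, and M. Ullrich, *Random sections of ellipsoids and the power of random information*, Trans. Amer. Math. Soc., 374 (2021), pp. 8691–8713.

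[14] A. Hinrichs, J. Prochno, and M. Sonnleitner, *Random sections of $\ell_p$-ellipsoids, optimal recovery and Gelfand numbers of diagonal operators*, arXiv:2109.14504.

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[16] P. Miller, *Variational regularization theory based on image space approximation rates*, arXiv:2009.00490.

[17] P. Miller and T. Hohage, *Maximal spaces for approximation rates in ℓ¹-regularization*, Numer. Math., 149 (2021), pp. 341–374.

[18] A. Rastogi, T. A. Bubba, T. Helin, and L. Ratti, *Statistical inverse learning and ℓ¹-regularization*, arXiv:2607.07468.

[19] H. Rauhut and R. Ward, *Interpolation via weighted ℓ₁ minimization*, Appl. Comput. Harmon. Anal., 40 (2016), pp. 321–351.

[20] M. Rudelson and R. Vershynin, *On sparse reconstruction from Fourier and Gaussian measurements*, Comm. Pure Appl. Math., 61 (2008), pp. 1025–1045.

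[21] M. Stojnic, *Various thresholds for ℓ₁-optimization in compressed sensing*, arXiv:0907.3666.

[22] P. Wojtaszczyk, *Stability and instance optimality for Gaussian measurements in compressed sensing*, Found. Comput. Math., 10 (2010), pp. 1–13.
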